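# Trade-offs Between Width and Reuse in Updates of Generalized Hypertree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized hypertree decompositions (GHDs) are expensive to compute. Gottlob, Lanzinger, Longo, and Okulmus therefore proposed to reuse parts of an old GHD when a constraint satisfaction problem changes. We determine how much reuse can be guaranteed. In our setting, an update adds one variable to a constraint scope or removes one. All instances have $n$ variables and width at most a constant $k\ge2$, while the maintained GHD may have a larger width $w$.

For constant $w$, the optimal amortized number of new bags per update is $n^{(1+o(1))(k-1)/w}$, where $o(1)$ vanishes as $w$ grows. If changes to the tree also count, the optimal amortized cost of an online strategy is $\Theta(n/w^2)$ for $6k\le w\le\sqrt{n/\log n}$, and periodic recomputation attains it. The lower bounds are unconditional and need only one non-binary constraint. The upper bounds count changes, not running time. In particular, logarithmic-time dynamic treewidth has no counterpart for explicitly stored GHDs under these updates.

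## 1 Introduction

The difficulty of a constraint satisfaction problem (CSP) depends strongly on its hypergraph, whose vertices are the variables and whose edges are the constraint scopes. A *generalized hypertree decomposition* (GHD) arranges the variables in a tree of bags, each covered by few scopes. A GHD of bounded width lets us solve the CSP in polynomial time [9]. However, it is NP-hard even to decide whether the *generalized hypertree width* ($\mathrm{ghw}$) is at most 2 [8].

It is thus natural to keep a good GHD when the CSP is edited. Gottlob, Lanzinger, Longo, and Okulmus [7] initiated the study of this task. For five classes of elementary modifications, they showed that updating an optimal GHD without increasing its width is not possible in polynomial time unless $\mathrm P=\mathrm{NP}$. They also developed a method that tries to recompute only a *mutable subtree* and reuse the rest, with good experimental results. They asked how the choice of decomposition, for instance a balanced one, affects the possibilities for reuse.

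Their hardness result leaves room for a strong improvement: with somewhat larger width, almost all of the GHD might always be reusable. This is what happens for graphs. Korhonen, Majewski, Nadara, Pilipczuk, and Sokołowski [11] maintain a tree decomposition of width $6k+5$ of a dynamic graph of treewidth at most $k$ in subpolynomial amortized time. Korhonen [10] achieves width $9k+8$ in amortized time $2^{O(k)}\log n$. For acyclic hypergraphs of bounded arity, Vortmeier and Kokkinis [12] maintain a join forest with a constant number of changes per update. We show that such guarantees fail for constraints of unbounded arity.

The following example is our starting point. Take two large groups of variables $L$ and $R$, a binary constraint on each pair in $L\times R$, and one global constraint with scope $g$. If $g=L$, every narrow GHD has a bag containing $L$ and none containing $R$. If $g=R$, the opposite holds. Moving $g$ therefore forces new bags. This alone gives no useful amortized bound, because moving $g$ one variable at a time takes many updates. We will let many copies of the example share their variables, so that each update works on many copies while the width stays small.

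We study sequences of *scope updates*, each of which adds one variable to one scope or removes one. All hypergraphs have $n$ vertices and $\mathrm{ghw}\le k$ for a constant $k\ge 2$. The maintained GHD must have width at most $w\ge k$. Our contributions are the following.

- For constant $w$, we show that $\Omega(n^{(k-1)/(w+k-1)})$ new bags per update are needed on average. This holds even if all updates are known in advance and old bags can be rearranged for free (Theorem 4.1).
- We give an online strategy whose exponent is $(1+O(1/\log w))(k-1)/w$, so the constant $k-1$ is exact. The least width that allows polylogarithmically many new bags per update is $\Theta(\log n/\log\log n)$ (Theorem 4.4 and Corollary 4.5).
- If changes to the tree count as well, every online strategy pays $\Omega(n/w^2)$ per update for $w\le\sqrt n$. A bound of $\Omega(n/w^3)$ holds even on acyclic hypergraphs (Theorem 5.1).
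- For $6k\le w\le\sqrt{n/\log n}$, periodic recomputation of a balanced GHD matches the bound $\Omega(n/w^2)$ (Theorem 5.4).

The upper bounds concern changes to the bags and the tree. They do not charge for computation or for changing edge covers. They build on known tools: balancing [2, 4], closure under lowest common ancestors [6], rebuilding the top of a decomposition around a closure [11], and rebuilding on several time scales [3].

Section 2 fixes notation, and Section 3 defines the maintenance problem. Section 4 studies new bags, and Section 5 studies changes to the tree. Section 6 lists open questions. One technical lemma is proved in Appendix A.

## 2 Preliminaries

### 2.1 CSPs and Hypergraphs

We identify a CSP with its hypergraph $H=(V,E)$ and put $n=|V|\ge2$. Edges have names, so they can be followed through updates, and they may be empty. Every vertex lies in some edge. We write $[q]=\{1,\dots,q\}$.

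Two distinct vertices are *adjacent* if some edge contains both. Cliques, independent sets, connected sets, and the components of a vertex set all refer to this relation. The set $N(C)$ consists of the vertices outside $C$ that have a neighbor in $C$.

Let $\rho_H(S)$ be the least number of edges whose union contains $S$. No edge meets two disjoint, non-adjacent sets, which gives the following fact.

**(F1)** Among pairwise disjoint and pairwise non-adjacent sets, at most $\rho_H(S)$ meet $S$. In particular, an independent subset of $S$ has at most $\rho_H(S)$ vertices.

### 2.2 Generalized Hypertree Decompositions

A GHD of $H$ consists of a tree $T$ and a *bag* $B_u\subseteq V$ for each node $u$. Every edge must be contained in a bag. For every vertex $v$, the nodes whose bags contain $v$ must form a subtree $T_v$. The *width* is $\max_u\rho_H(B_u)$, and $\mathrm{ghw}(H)$ is the least width of a GHD of $H$. We leave the edge covers implicit.

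For a connected set $C$, the nodes whose bags meet $C$ form a subtree $T_C$. The *top* of a subtree of a rooted tree is its node nearest to the root. We use four standard facts.

**(F2)** Pairwise intersecting subtrees have a common node. Hence every clique is contained in a bag.

**(F3)** If two subtrees of a rooted tree intersect, the deeper of their tops lies in both.

**(F4)** If every vertex of $A$ is adjacent to every vertex of $A'$, then some bag contains $A$ or some bag contains $A'$ [5]. Indeed, if no bag contains $A$, then $T_x\cap T_y=\emptyset$ for some $x,y\in A$. Every $T_v$ with $v\in A'$ then contains the path between these two subtrees.

**(F5)** Closing a set of nodes under lowest common ancestors (LCAs) at most doubles its size. If $M$ is closed, each component of $T-M$ has at most two neighbors in $M$ [6].

### 2.3 Balanced GHDs

We need a variant of the usual balancing argument [2, 4] that also controls the number of nodes.

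**Lemma 2.1.** *Let $\mathrm{ghw}(H)\le k$ and let $s\ge1$ be an integer. Then $H$ has a rooted GHD of width at most $\max(3k,2k+s)$ with $O(n/s+1)$ nodes and at most $h_0=O(\log n)$ levels, where $h_0$ depends only on $n$.*

*Proof.* Take a GHD of width at most $k$ with at most $n$ nodes. For each vertex $v$, attach a leaf $x_v$ with bag $\{v\}$ to $T_v$. Replace nodes of degree greater than 3 by paths of copies. The resulting tree $T$ has $O(n)$ nodes and maximum degree 3.

A *piece* is a subtree $S$ with at most two leaving tree edges. Let $\partial S$ be the union of the sets $B_x\cap B_y$ over these edges $xy$. Then $\rho_H(\partial S)\le2k$. We process pieces recursively, starting with $T$.

If $|S|\le s$, create a leaf with bag $\bigcup_{x\in S}B_x$. This bag lies in $\partial S\cup\{v:x_v\in S\}$, so $2k+s$ edges cover it. Otherwise, choose $x\in S$, create a node with bag $\partial S\cup B_x$, and obtain its children from the components of $S-x$. If at most one edge leaves $S$, choose a centroid as $x$. If two edges leave $S$, take the path between their inner ends and choose its node nearest to a centroid.

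Every component $S'$ of $S-x$ is a piece with $\partial S'\subseteq\partial S\cup B_x$. Every vertex occurring both inside and outside $S'$ lies in $\partial S'$. By induction, the result is a GHD.

Moreover, either $|S'|\le|S|/2$ or only one edge leaves $S'$. Sizes therefore halve at least every two levels, which bounds the height. It also follows that each node of $T$ lies in at most two pieces of size in $(2^is,2^{i+1}s]$. Summing over $i\ge0$ gives $O(n/s)$ inner nodes, each with at most three children. ∎

## 3 The GHD Maintenance Problem

### 3.1 Scope Updates

**Definition 3.1.** A *scope update* replaces one edge $e$ by $e\cup\{v\}$ or by $e\setminus\{v\}$. A sequence $H_0,\dots,H_m$ of hypergraphs on the same vertex set is *$k$-bounded* if consecutive members differ by one scope update and $\mathrm{ghw}(H_\tau)\le k$ for all $\tau$.

Since edges may be empty, scope updates can also create and remove constraints.

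A *width-$w$ strategy* chooses a GHD $D_\tau$ of width at most $w$ for each $H_\tau$. It is *online* if $D_\tau$ depends only on $H_0,\dots,H_\tau$ and possibly on random bits. An *offline* strategy sees the whole sequence. Strategies have unlimited computational power, and $D_0$ is free. Throughout, $k$ is a constant and $w$ is an integer.

### 3.2 The Cost of Updating GHDs

**Definition 3.2.** Suppose that a GHD $D$ is replaced by $D'$.

- The *bag cost* is the number of distinct vertex sets that are bags of $D'$ but not of $D$.
- The *edit cost* is the number of nodes and tree edges present in exactly one of the two trees, plus the number of common nodes whose bags differ.

The *amortized* cost of a strategy is its total cost divided by the number $m$ of updates.

Both costs satisfy the triangle inequality, and the bag cost is at most the edit cost. The bag cost is a lower bound on the number of nodes recomputed by any method that reuses old bags, including the mutable subtree method of [7]. Up to a constant factor, the edit cost is a lower bound on the time needed to update an explicitly stored GHD.

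**Remark 3.3.** In our main constructions, only one edge $g$ ever changes. Each of the three pairs of elementary modifications in [7] can simulate such a sequence without exceeding width $k$.

- *AddConstr and DelConstr.* Add the new version of $g$, then delete the old one. In between, one version contains the other.
- *DelVar and AddVar.* Delete $v$, then reintroduce it with its new incidences. In between, we have an induced subhypergraph.
- *AddEq and DelEq.* Let $g$ contain a private stand-in $v^*$ for every original vertex $v$ outside $g$. Merging $v^*$ into $v$ inserts $v$, and splitting it off removes $v$. Erasing the stand-ins from all bags increases neither width nor cost.

The lower bounds from these constructions therefore hold, up to constant factors, for each pair on its own.

## 4 The Number of New Bags

### 4.1 A Polynomial Lower Bound

**Theorem 4.1.** *Let $w\ge k\ge2$, let $d=\lfloor w/(k-1)\rfloor+1$, and let $n\ge2(4w)^d$. There are arbitrarily long $k$-bounded sequences on $n$ vertices on which every width-$w$ strategy, even an offline one, has amortized bag cost at least*
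$$\frac{n^{1/d}}{24w^2}.$$
*In these sequences only one edge changes, and all other edges are binary.*

We place a copy of the introductory example at each point of the grid $[q]^d$. Copies on a common line will share variables.

A *line in direction $j$* consists of the $q$ points obtained by fixing all coordinates except the $j$-th. The *comb* $K(p)$ of a point $p$ contains, for each $j\in[d]$, all lines in direction $j$ that agree with $p$ in coordinates $1,\dots,j-1$. For example, if $d=2$, it consists of all rows and the one column through $p$. In general, it contains all $d$ lines through $p$.

**Lemma 4.2.** *The incidence graph between the points of $[q]^d$ and the lines of $K(p)$ is a forest.*

*Proof.* Suppose that there is a cycle, and choose a line $\ell$ on it whose direction $j$ is least. Its two neighbors $z,z'$ on the cycle differ in coordinate $j$. Each lies on a second line of the cycle. Parallel lines are disjoint, so these second lines have directions greater than $j$. Hence $z_j=p_j=z'_j$, a contradiction. ∎

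*Proof of Theorem 4.1.* Put $\kappa=k-1$ and $q=\lfloor(n/2)^{1/d}\rfloor$. Then $w<\kappa d\le2w$ and $q\ge4w$. Since $d\ge2$, we also have $q\ge n^{1/d}/3$.

**The hypergraph.** Every point of $[q]^d$ is a vertex. In addition, every line has $\kappa$ *left* and $\kappa$ *right* vertices of its own. Each side has $\kappa dq^{d-1}\le2wq^{d-1}\le q^d/2$ vertices, so we have used at most $n$ vertices. Add dummy vertices to reach exactly $n$.

Let $L(p)$ and $R(p)$ be the sets of left and right vertices of the lines through $p$. Both have size $\kappa d>w$. For each point $p$, add binary edges from $p$ to all of $L(p)\cup R(p)$, and from all of $L(p)$ to all of $R(p)$. Finally, add an edge $g$ that initially contains every vertex except the points.

**The updates.** A *left sweep* visits the points in lexicographic order. On visiting $p$, it first returns to $g$ the missing left vertices of lines outside $K(p)$. It then removes from $g$ the remaining left vertices of lines in $K(p)$. We call the resulting moment the *left checkpoint* of $p$. After the last point, the sweep restores $g$.

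A *right sweep* is defined symmetrically. A *period* is a left sweep followed by a right sweep, and the sequence consists of any number of periods.

A line belongs to $K(p)$ exactly when $p$ has a certain prefix, and these points form a lexicographic interval. Thus every left or right vertex leaves $g$ once and returns once per period. A period has at most $8wq^{d-1}$ updates.

**The width.** At any moment, every vertex outside $g$ is either a point or belongs to the current side of a line in one fixed comb. Take the forest of Lemma 4.2 for this comb and subdivide each of its edges. Let $S_\ell$ be the set of $\kappa$ vertices of line $\ell$ on the current side. Assign the bag

- $g\cup\{z\}$ to a point $z$,
- $g\cup S_\ell$ to a line $\ell$,
- $g\cup S_\ell\cup\{z\}$ to the node between $z$ and $\ell$.

Join the trees of the forest arbitrarily. Any binary edge with both ends outside $g$ joins a point to a vertex of an incident line of the comb, so this is a GHD. Each bag is covered by $g$ and at most $\kappa$ binary edges. The sequence is therefore $k$-bounded.

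**The cost.** Fix a period and a point $p$. At the left checkpoint of $p$, the set $L(p)$ is independent and has more than $w$ vertices. By (F1), no bag contains it. Likewise, no bag contains $R(p)$ at the right checkpoint of $p$. By (F4), some bag then contains $L(p)\cup\{p\}$. This bag must have been created between the two checkpoints.

The points always form an independent set, so one created bag serves at most $w$ points. A period therefore has bag cost at least $q^d/w$. Dividing by its length gives at least $q/(8w^2)\ge n^{1/d}/(24w^2)$. ∎

### 4.2 A Strategy with Matching Exponent

In the lower bound, each additional dimension defeats $k-1$ further units of width. We now show that a strategy can buy an additional time scale of rebuilding at asymptotically the same price.

It is convenient to describe GHDs by *rankings* $r:V\to[h]$. A *cluster* is a component of $\{v:r(v)\ge i\}$ for some $i$. The rank $r(C)$ of a cluster $C$ is the least rank of its vertices, and $C$ *owns* its vertices of that rank. Let $\mathrm{bag}(C)$ consist of the vertices owned by $C$ together with $N(C)$.

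Every cluster $C$ is a component of $\{v:r(v)\ge r(C)\}$. This has three consequences.

**(R1)** If clusters $C,C'$ intersect or are adjacent and $r(C)\le r(C')$, then $C'\subseteq C$. All vertices of $\mathrm{bag}(C)$ have rank at most $r(C)$.

**(R2)** The clusters form a forest under inclusion. Its roots are the components of $H$. The children of a cluster are the components left after deleting its owned vertices. Hence $N(C)$ lies in the bag of the parent of $C$.

**(R3)** By (F1), a set $S$ meets at most $\rho_H(S)$ clusters of each rank.

Joining the roots turns this forest into a GHD with at most $n$ nodes. Indeed, every vertex has exactly one owner. A nonempty edge lies in the bag of the owner of its vertex of largest rank. By (R2), following parents from any bag containing $v$ leads to the owner of $v$ through bags containing $v$.

A *state* is a ranking together with a threshold $\theta\ge0$. Its *core* is $X=\{v:r(v)\le\theta\}$. The components of $V\setminus X$ are clusters, which we call *outer components*. The state has *type $(f,a,b)$* if

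- **(S1)** $\rho_H(\mathrm{bag}(C)\setminus X)\le f$ for every cluster $C$ disjoint from $X$;
- **(S2)** $\rho_H(N(P))\le a$ for every outer component $P$;
- **(S3)** $\rho_H(\mathrm{bag}(C))\le b$ for every cluster $C$ meeting $X$.

If $C\subseteq P$, then $\mathrm{bag}(C)\cap X\subseteq N(P)$. The width of the state is therefore at most $\max(f+a,b)$. We can *reset* a state of width at most $W$ by setting $\theta=0$. This changes no bag and gives type $(W,0,0)$.

**Lemma 4.3.** *Suppose that $H$ has a state of type $(f,a,b)$ with ranks at most $h$ and $\max(f+a,b)\le w$. Let $H'$ arise from $H$ by $t$ scope updates, and let $\mathrm{ghw}(H')\le k$. Then $H'$ has a state of type*
$$\bigl(f,\ \max(a+k-1,\,2k),\ 3k(b+2k)\bigr)$$
*with ranks at most $h+h_0$, such that the symmetric difference of the two sets of bags has size $O(tw^2(h+h_0)^2)$.*

*Proof idea.* We mark $O(t)$ bags in a width-$k$ GHD of $H'$. If a cluster avoids these bags, its cover can be repaired by adding $k$ edges and dropping at least one. Only $O(t)$ outer components meet the marked bags. We cut each of them into parts whose neighborhoods are covered by $2k$ edges, and move the separating vertices into the core. Appendix A gives the full proof.

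The parameter $b$ grows quickly, but it is not added to $f+a$. Occasional resets keep it under control.

**Theorem 4.4.** *Fix $k\ge2$. Let $d,s\ge1$ be integers and let*
$$w\ \ge\ (k-1)d+(k+1)\lceil d/s\rceil+(6k)^{s+1}.$$
*There is a deterministic online width-$w$ strategy with amortized bag cost $O(n^{1/(d+1)}w^5\log^2n)$ on all $k$-bounded sequences on $n$ vertices.*

*Proof.* Put $\beta=\lceil n^{1/(d+1)}\rceil$ and write times in base $\beta$.

If $\beta^d$ divides $\tau$, we start afresh with a ranking of width at most $3k$ and ranks at most $h_0$. Such a ranking exists by Lemma A.1 with $Z=V$. This state has *generation* 0.

Otherwise, let $\tau^-$ be $\tau$ with its lowest nonzero digit set to zero. Apply Lemma 4.3 to the state stored at time $\tau^-$, resetting that state first if its generation is a multiple of $s$. The new state has generation one higher. The generation at time $\tau$ is thus the number of nonzero digits among its last $d$ digits, and is at most $d$.

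**The width.** Put $f_p=(6k)^{s+1}+p(k+1)+ps(k-1)$. We claim that a state of generation $ps+i$, with $1\le i\le s$, has type
$$\bigl(f_p,\ k+1+i(k-1),\ (6k)^{i+1}\bigr).$$
Starting from type $(f_p,0,0)$, this follows by induction on $i$, since $3k((6k)^{i+1}+2k)\le(6k)^{i+2}$. At $i=s$ the width is at most $f_{p+1}$, so the reset gives type $(f_{p+1},0,0)$. This proves the claim. Generation $j\le d$ therefore has width at most $(6k)^{s+1}+(k+1)\lceil j/s\rceil+(k-1)j\le w$.

**The cost.** All ranks are at most $(d+1)h_0=O(w\log n)$. An application of Lemma 4.3 to $t$ updates thus changes at most $\Lambda t$ bags, where $\Lambda=O(w^4\log^2n)$.

Suppose that the lowest nonzero digit of $\tau$ is in position $j<d$. Then $\tau-\tau^-<\beta^{j+1}$. Starting from $\tau-1$ and repeatedly zeroing the lowest nonzero digit also leads to $\tau^-$, through steps of total length less than $\beta^{j+1}$. By the triangle inequality, the bag cost at time $\tau$ is at most $2\Lambda\beta^{j+1}$.

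At most $m/\beta^j$ times are of this kind, and each fresh start costs at most $n$. The amortized cost is at most $2\Lambda d\beta+n/\beta^d=O(\beta w^5\log^2n)$. ∎

For constants $k$ and $w$, let $\gamma(k,w)$ be the infimum of all $\gamma$ such that some width-$w$ strategy has amortized bag cost $O(n^\gamma)$ on all $k$-bounded sequences.

**Corollary 4.5.** *Fix $k\ge2$ and let $w\ge k$. For online and offline strategies alike,*
$$\frac{k-1}{w+k-1}\ \le\ \gamma(k,w)\ \le\ \Bigl(1+O\Bigl(\frac1{\log w}\Bigr)\Bigr)\frac{k-1}{w}.$$
*Polylogarithmic amortized bag cost is achievable with width $O(\log n/\log\log n)$, but not with width $o(\log n/\log\log n)$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound we may assume that $w$ is large, since $\gamma(k,w)\le1$. Choose $s=\lfloor\frac12\log_{6k}w\rfloor-1$, so that $(6k)^{s+1}\le\sqrt w$. Theorem 4.4 then applies with $d=(1-O(1/\log w))\,w/(k-1)$.

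For $w=\lceil\log n/\log\log n\rceil$, this choice gives polylogarithmic cost. For $w=o(\log n/\log\log n)$, Theorem 4.1 applies for large $n$ and gives cost $(\log n)^{\omega(1)}$. ∎

## 5 The Cost of Rewiring the Tree

The bag cost allows old subtrees to be reattached for free. When reattachment is charged, constant width forces linear cost per update.

### 5.1 A Linear Lower Bound

**Theorem 5.1.** *Let $n$ be sufficiently large and let $2\le w\le\sqrt n$.*

1. *For every online width-$w$ strategy, possibly randomized, there are arbitrarily long 2-bounded sequences on $n$ vertices on which its expected amortized edit cost is $\Omega(n/w^2)$.*
2. *There are arbitrarily long 2-bounded sequences on $n$ vertices on which every offline width-$w$ strategy has amortized edit cost $\Omega(n/(w^2\log n))$.*

*In these sequences only one edge changes. It has size $O(w\log n)$, and all other edges are binary. Without these restrictions on the edges, both statements also hold for 1-bounded sequences, with $w^3$ in place of $w^2$.*

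We give most vertices a code word. Each hypergraph will force the GHD to sort these vertices by one position of the code, and a few updates will switch to another position.

Put $q=2w$ and $d=\lceil49\log_2n\rceil$. Let $P$ be a set of $n-qd\ge n/2$ vertices. A standard probabilistic argument provides the code.

**Lemma 5.2.** *There are maps $c_1,\dots,c_d:P\to[q]$ such that, for every $A\subseteq P$ with $|A|\ge24w$, fewer than $d/4$ indices $i$ satisfy $|c_i(A)|\le3q/4$.*

*Proof.* Choose all values independently and uniformly. It suffices to consider $|A|=24w=12q$. A fixed index satisfies the inequality with probability at most $2^q(3/4)^{12q}\le2^{-3q}$. The probability that at least $d/4$ indices do so is at most $2^d2^{-3qd/4}\le2^{-qd/4}$. There are at most $n^{12q}<2^{qd/4}$ choices of $A$. ∎

Add vertex sets $I_i=\{x_{i,1},\dots,x_{i,q}\}$ for $i\in[d]$, and let $I$ be their union. Join any two vertices from different sets $I_i$ by a binary edge. Join each $p\in P$ to $x_{i,c_i(p)}$ for every $i$. Then
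$$Q_p=\{p\}\cup\{x_{i,c_i(p)}:i\in[d]\}$$
is a clique. Let $H^i$ consist of these binary edges and the edge $g=I\setminus I_i$. Each of the sets $P$ and $I_i$ is independent in $H^i$.

**Lemma 5.3.** *Let $D$ be a GHD of some $H^i$, and let $D^j$ be a GHD of $H^j$ for each $j\in[d]$, all of width at most $w$. The edit cost from $D$ to $D^j$, averaged over $j$, is at least $\Gamma=\frac14\lfloor|P|/(97w)\rfloor$.*

*Proof.* By (F2), each $p\in P$ has a *home* node in $D$ whose bag contains $Q_p$. The *weight* of a node is the number of vertices whose home it is. By (F1), weights are at most $w$.

Root the tree and list its nodes in preorder. Cut the list greedily into consecutive *blocks* of weight in $[96w,97w)$, discarding an incomplete last block. There are at least $4\Gamma$ blocks. Let $S_J$ be the smallest subtree containing block $J$.

A tree edge lies in $S_J$ for at most two blocks $J$. Indeed, the nodes below the edge form an interval of the list, and $J$ must straddle one of its two ends.

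Call $J$ *intact* in $D^j$ if all tree edges of $S_J$ survive and all nodes of $J$ survive with unchanged bags. The edit cost is at least half the number of blocks that are not intact. It therefore suffices to show that each block is intact for at most half of the indices $j$.

Let $J$ have weight $W$. Counting only the weights of nodes in $J$, choose a weighted centroid $y$ of $S_J$. The set $\{y\}$ and the components of $S_J-y$ each have weight at most $W/2$. They can be divided into two groups of weight at least $W/4\ge24w$ each. This gives sets $A,A'\subseteq P$ of size at least $24w$ with homes in $J$, such that every path from a home of $A$ to a home of $A'$ contains $y$.

By Lemma 5.2, for more than half of the indices $j$, both $c_j(A)$ and $c_j(A')$ have more than $3q/4$ elements. For such $j$ they share more than $w$ values. Suppose that $J$ is intact in $D^j$. For each shared value $c$, the vertex $x_{j,c}$ occurs at a home of $A$ and at a home of $A'$, and hence in the bag of $y$ in $D^j$. That bag contains more than $w$ vertices of $I_j$, contradicting (F1). ∎

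*Proof of Theorem 5.1.* A *round* turns $H^i$ into a target $H^j$ by inserting $I_i$ into $g$ and then removing $I_j$. It takes $4w$ updates. At all times, the vertices outside $g$ are those of $P$ and some vertices of a single set $I_i$ or $I_j$. They induce a forest of stars. Adding $g$ to all bags of a decomposition of this forest into edges and single vertices gives width at most 2.

For (1), choose the targets independently and uniformly. The GHD at the start of a round is independent of its target. By Lemma 5.3 and the triangle inequality, each round has expected cost at least $\Gamma=\Omega(n/w)$. By averaging, some fixed sequence of targets forces expected amortized cost $\Omega(n/w^2)$.

For (2), use the targets $1,\dots,d$ cyclically. By Lemma 5.3, in each cycle some GHD has edit cost at least $\Gamma$ from the GHD at the start of that cycle. A cycle has $4wd=O(w\log n)$ updates.

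For 1-bounded sequences, replace the edges of $H^i$ by the edges $Q_p$ for $p\in P$ and the edges
$$g_c=(I\setminus I_i)\cup\{x_{i,c}\}\qquad(c\in[q]).$$
Adjacency is unchanged, so the proof of Lemma 5.3 still applies. A round now grows $g_1,\dots,g_q$ to $I$ in this order, and then shrinks $g_q,\dots,g_1$ to their new values. It takes $2q(q-1)=O(w^2)$ updates.

At every moment there is a GHD whose bags are the edges. While $g_1$ grows, attach every other $g_c$ to $g_1$, and attach $Q_p$ to $g_{c_i(p)}$. While $g_1=I$, attach all other edges to $g_1$. While $g_1$ shrinks, use the first arrangement with the target index. The sequence is thus 1-bounded, and both bounds follow with the new round length. ∎

### 5.2 Periodic Recomputation

**Theorem 5.4.** *For $w\ge6k$, there is a deterministic online width-$w$ strategy with amortized edit cost $O(n/w^2+\log n)$ on all $k$-bounded sequences. Hence, for $k\ge2$ and $6k\le w\le\sqrt{n/\log n}$, the optimal amortized edit cost of an online strategy is $\Theta(n/w^2)$.*

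*Proof.* Put $s=\lfloor w/4\rfloor$. Every $s$ updates, replace the whole GHD by the one from Lemma 2.1. This costs $O(n/s+1)$.

Between replacements, do nothing when a vertex leaves an edge. When $v$ enters an edge $e$, add $v$ to all bags on a path from a bag containing $v$ to a bag containing the old $e$. This keeps the GHD valid and changes $O(\log n)$ bags.

At most $s$ vertices have been involved in updates since the last replacement. Every bag is covered by the current versions of its original cover edges and one further edge for each such vertex. The width is at most $3k+2s\le w$. The matching lower bound is Theorem 5.1(1). ∎

## 6 Conclusion and Future Work

We have determined how extra width pays for reuse under scope updates. At constant width, no choice of decompositions keeps the recomputed part subpolynomial on all sequences of width two. When changes to the tree count, online strategies cannot beat periodic recomputation by more than a constant factor in the range of Theorem 5.4. These are worst-case statements, so they are compatible with the speed-ups measured in [7]. The lower bounds use the width of the maintained decomposition only through independent sets in bags. They therefore also apply to fractional hypertree decompositions of width $w$.

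Several questions remain. The exact value of $\gamma(k,w)$ for small $w$ is open. For the edit cost, our bounds leave a factor of $\log n$ for offline strategies and a factor of $w$ for acyclic hypergraphs. Finally, our strategies use GHDs of width $k$, which are hard to find. They run in polynomial time per update if $k$ is replaced by $3k+1$, because a GHD of that width can be computed in polynomial time for fixed $k$ [1, 9]. We do not know whether a polynomial-time strategy can attain the constant $k-1$.

## A Proof of Lemma 4.3

### A.1 Ranking a Separating Set

**Lemma A.1.** *Let $\mathrm{ghw}(H)\le k$, $Z\subseteq V$, and $c\ge1$. Suppose that $\rho_H(N(Q))\le c$ for every component $Q$ of $V\setminus Z$. Then $Z$ can be given ranks in $[h_0]$ with the following property: for any choice of ranks greater than $h_0$ outside $Z$, every cluster $C$ meeting $Z$ satisfies $\rho_H(\mathrm{bag}(C))\le3kc$.*

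*Proof.* Take the GHD of Lemma 2.1 with $s=1$, and number its levels from 1. For $z\in Z$, let $z^+$ be the union of $\{z\}$ and all components $Q$ with $z\in N(Q)$. This set is connected. Let the rank of $z$ be the level of the top of $T_{z^+}$.

Let $C$ be a cluster meeting $Z$. Then $r(C)\le h_0$, so $\mathrm{bag}(C)\subseteq Z$ and $C=\bigcup_{z\in C\cap Z}z^+$. Hence the top $u$ of $T_C$ is on level $r(C)$. For each $z\in\mathrm{bag}(C)$, the subtree $T_{z^+}$ meets $T_C$ and has its top on a level at most $r(C)$. By (F3), it contains $u$. Thus either $z\in B_u$, or $z\in N(Q)$ for a component $Q$ meeting $B_u$.

Cover $B_u$ by at most $3k$ edges. Each such edge $e$ meets at most one component $Q$. If it meets $Q$, then $e\cap Z\subseteq N(Q)$, and we replace $e$ by at most $c$ edges covering $N(Q)$. The resulting edges cover $\mathrm{bag}(C)$. ∎

### A.2 Repairing Edge Covers

Let $H$, $H'$, and $t$ be as in Lemma 4.3. For an edge $e$ of $H$, write $e'$ for its version in $H'$. Call $e$ *modified* if $e\ne e'$. Call a vertex *touched* if it lies in exactly one of $e,e'$ for some $e$. At most $t$ vertices are touched, so
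$$|\rho_H(S)-\rho_{H'}(S)|\le t\quad\text{for all }S\subseteq V.\tag{1}$$

Fix a rooted GHD $(T,(B_u))$ of $H'$ of width at most $k$. For each edge $e$, choose a node $u_e$ with $e'\subseteq B_{u_e}$. Let $M$ be the LCA closure of the following nodes:

1. the node $u_e$, for each modified edge $e$;
2. the top of $T_v$, for each touched vertex $v$;
3. the node of $T_v$ nearest to $u_e$, for each edge $e$ and each $v\in e\setminus e'$.

Then $|M|\le6t$. Put $Y=\bigcup_{u\in M}B_u$. This set contains all touched vertices and both versions of all modified edges. Consequently, every edge containing a vertex outside $Y$ is unmodified. Subsets of $V\setminus Y$ thus have the same components, neighborhoods, and cover numbers in $H$ and $H'$.

The next lemma is the source of the constant $k-1$.

**Lemma A.2.** *If $C$ is connected and disjoint from $Y$, then $\rho_{H'}(S)\le\rho_H(S)+k-1$ for every $S\subseteq C\cup N(C)$.*

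*Proof.* The subtree $T_C$ avoids $M$. For a node $x$, let $\pi(x)$ be the node of $T_C$ nearest to $x$. Let $z$ be the top of $T_C$.

Suppose that $v\in N(C)$ and that the node of $T_v$ nearest to $x$ lies in $M$. Then $v\in B_{\pi(x)}$. To see this, root $T$ at $x$ and apply (F3) to the intersecting subtrees $T_v$ and $T_C$. The top of $T_v$ is not in $T_C$, so the top of $T_C$ is in $T_v$.

Since $S\cap Y\subseteq N(C)$, this observation has two consequences.

- **(a)** Every touched vertex of $S$ lies in $B_z$, by item 2.
- **(b)** If $e$ is modified, then $e\cap S\subseteq B_{\pi(u_e)}$. This follows from item 1 for vertices of $e\cap e'$ and from item 3 for vertices of $e\setminus e'$.

Take a minimum cover of $S$ in $H$, and let $F$ be its set of modified edges. If $F=\emptyset$, there is nothing to prove.

Suppose first that $\pi(u_e)=z$ for some $e\in F$. Drop $e$, replace the other edges by their new versions, and add at most $k$ edges covering $B_z$. By (a) and (b), this covers $S$ in $H'$.

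Otherwise, all nodes $u_e$ with $e\in F$ are descendants of $z$. Their LCA $y$ is a descendant of $z$ and lies in $M$, so $y\notin T_C$. Since $T_C$ is connected and contains $z$, no descendant of $y$ lies in $T_C$. Hence $\pi(u_e)=\pi(y)$ for all $e\in F$. By (b), we can replace all of $F$ by at most $k$ edges covering $B_{\pi(y)}$.

In both cases we drop at least one edge and add at most $k$. ∎

### A.3 Constructing the New State

Let the old state have ranking $r$, threshold $\theta$, and core $X$. Call an old outer component *affected* if it meets $Y$. Call an old cluster *exposed* if it meets both $X$ and $Y$. By (R1), the bag of an exposed cluster lies in $X$.

For each affected $P$, choose at most $a$ edges of $H$ covering $N_H(P)$. Add their nodes $u_e$ to $M$, and let $M^+$ be the LCA closure of the result. Put $Y^+=\bigcup_{u\in M^+}B_u$ and
$$Z=\bigcup_{P\text{ affected}}(Y^+\cap P)\ \cup\bigcup_{C\text{ exposed}}\mathrm{bag}(C).$$
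We have $Y\subseteq Z$, because a vertex of $Y\setminus X$ lies in an affected component and a vertex of $Y\cap X$ has an exposed owner. Moreover,
$$N_H(P)\subseteq Z\cap Y^+\quad\text{for every affected }P.\tag{2}$$
Indeed, the parent of $P$, if there is one, is exposed, so (R2) gives $N_H(P)\subseteq Z$. Each chosen cover edge $e$ satisfies $e\subseteq e'\cup Y\subseteq Y^+$.

**Claim.** *Every component $Q$ of $V\setminus Z$ is of one of the following two kinds.*

- **(A)** *$Q$ lies in an affected component, and $\rho_{H'}(N(Q))\le2k$.*
- **(B)** *$Q$ is an old cluster, and $\rho_{H'}(N(Q))\le b+k-1$.*

*Proof.* Suppose that $Q$ meets an affected $P$. By (2), $Q\subseteq P$. Since $Z\cap P=Y^+\cap P$, the set $Q$ avoids $Y^+$, and (2) gives $N(Q)\subseteq Y^+$. The subtree $T_Q$ lies in one component of $T-M^+$. For $v\in N(Q)$, the subtree $T_v$ meets both this component and $M^+$, so it contains a neighbor of the component. By (F5), two bags cover $N(Q)$. This gives (A).

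Now suppose that $Q$ meets no affected component, and pick $v\in Q$. The old owner of $v$ avoids $Y$. If $v\in X$, this holds because an exposed owner would put $v$ into $Z$. If $v\notin X$, it holds because the owner lies in an unaffected outer component. Let $C$ be the largest old cluster that contains $v$ and avoids $Y$.

If $C$ has a parent, the parent meets $Y$. It also meets $X$, since otherwise $v$ would lie in an affected component. The parent is thus exposed. By (R2) and (S3), $N(C)\subseteq Z$ and $\rho_H(N(C))\le b$. Both statements are trivial if $C$ is a root.

It remains to show that $C$ avoids $Z$. It cannot meet an affected $P$: the two clusters would be nested, but $v\notin P$ and $C\cap Y=\emptyset$. Nor can $C$ contain a vertex $x\in\mathrm{bag}(C')$ with $C'$ exposed. In that case $r(C)\le r(x)\le r(C')$, so (R1) would give $C'\subseteq C$, although $C'$ meets $Y$.

Therefore $Q=C$, and Lemma A.2 gives (B). ∎

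Apply Lemma A.1 to $H'$ and $Z$ with $c=b+2k$. Use the resulting ranks on $Z$, and put $r'(v)=h_0+r(v)$ for $v\notin Z$. Set $\theta'=h_0+\theta$. The new core is $X'=X\cup Z$, and all ranks are at most $h+h_0$. We write $\mathrm{bag}'$ for the new bags.

A new cluster $C$ disjoint from $Z$ is a component of $\{v:r(v)\ge i\}\setminus Z$, where $i$ is the least old rank in $C$. Let $\widehat C$ be the old cluster of rank $i$ containing $C$. Every neighbor of $C$ outside $Z$ has old rank less than $i$. Hence
$$\mathrm{bag}'(C)\setminus Z\subseteq\mathrm{bag}(\widehat C).\tag{3}$$
If $\widehat C$ avoids $Z$, then $C=\widehat C$ and the two bags are equal. Conversely, every old cluster avoiding $Z$ is a new cluster with the same bag.

**Condition (S1).** Let $C$ be a new cluster disjoint from $X'$. Its least old rank exceeds $\theta$, so $\widehat C$ avoids $X$. By (3), $\mathrm{bag}'(C)\setminus X'\subseteq\mathrm{bag}(\widehat C)\setminus X$. The left-hand set is thus covered by $f$ edges of $H$. It avoids $Y$, so it is also covered by $f$ edges of $H'$.

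**Condition (S2).** The set $Z$ lies in the union of $X$ and the affected components. A new outer component is therefore either of kind (A) or an unaffected old outer component. The bound is $2k$ in the first case, and $a+k-1$ in the second by Lemma A.2.

**Condition (S3).** For new clusters meeting $Z$, Lemma A.1 gives the bound $3k(b+2k)$. Suppose that a new cluster $C$ meets $X$ and avoids $Z$. It lies in a component $Q$ of kind (B), since components of kind (A) avoid $X$. By (R1), $\widehat C\subseteq Q$. Hence $C$ is an old cluster with an unchanged bag, and Lemma A.2 gives the bound $b+k-1\le3k(b+2k)$.

**The number of changed bags.** By (1), $\rho_H(Y)=O(t)$. By (F1) and (R3), there are $O(t)$ affected components and $O(th)$ exposed clusters. Hence $|M^+|=O(tw)$. Using (1) again, $Z$ is covered by $O(twh)$ edges in each of $H$ and $H'$.

A bag present in only one of the two states belongs to a cluster in one of three groups.

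- Old clusters meeting $Z$. By (R3), there are $O(twh^2)$ of these.
- New clusters meeting $Z$. They have rank at most $h_0$, so there are $O(twhh_0)$ of these.
- New clusters $C$ that avoid $Z$ while $\widehat C$ meets $Z$. Those with the same $\widehat C$ are pairwise disjoint and non-adjacent, and each contains a vertex owned by $\widehat C$. By (F1), there are at most $w$ for each $\widehat C$, and hence $O(tw^2h^2)$ in total.

The symmetric difference has size $O(tw^2(h+h_0)^2)$. This completes the proof of Lemma 4.3. ∎
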